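\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Img}{\mathcal{I}}
\newcommand{\ctr}{\,{:}\,}
\DeclareMathOperator{\dv}{div}

\title{Ghost Solutions and Fej\'er Tapers in the Linear Prediction\\ of Piecewise Constant Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annihilating filter methods super-resolve a piecewise constant image by finding a trigonometric polynomial that vanishes on its edges and then using it to predict Fourier coefficients on a large finite window. We ask what the second stage computes when the first stage is exact. For an edge curve of degree $(K,L)$ we show that the prediction equations have at least $2KL$ independent solutions on every large window, of which at most $KL$ come from images. For generic curves we count exactly the solutions that a rectangle of samples fails to detect. This disproves a uniqueness hypothesis of Ongie and Jacob. When the edge curve is smooth the extra solutions grow exponentially, so exact prediction is exponentially unstable, although its minimum norm solution is stable and exponentially accurate inside the window. Finally, we identify the output of the fast least squares linear prediction (LSLP) algorithm. Up to a lower order term it is the square Fej\'er mean of the image, and its squared error is asymptotically twice that of the truncated Fourier series. If the samples fill a fixed fraction of the window, it is a de la Vall\'ee Poussin mean.
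\end{abstract}

\section{Introduction}
Prony's method and its finite-rate-of-innovation (FRI) extensions \cite{vmb} rest on a linear recurrence satisfied by the Fourier coefficients of a signal. In one dimension the recurrence can be run forward from a few samples, and each of its solutions belongs to a signal in the model. Pan, Blu and Dragotti \cite{pbd} carried the idea over to curves in the plane. Ongie and Jacob \cite{oj} then developed it for piecewise constant images $f$ whose edges lie on the zero set of a trigonometric polynomial $\mu$. Their method first estimates $\mu$, and then extrapolates $\widehat f$ using the relation $\mu\nabla f=0$.

The first stage is by now the better understood one. Conditions for recovering an algebraic boundary, or the support of a measure, from finitely many moments are given in \cite{oj,lp,fav,bjl,wag}, and matrix completion guarantees for non-uniform samples are given in \cite{obj}. For the second stage, the uniqueness theorem of \cite[Thm.~4]{oj} uses the annihilation equations at \emph{all} frequencies, together with the assumption that the solution is an integrable function. An algorithm has access to neither. It solves finitely many equations on a finite window, where every array is the spectrum of a smooth function. On the strength of numerical experiments, \cite[\S4.3]{oj} hypothesizes that uniqueness persists in this setting. The LSLP algorithm of \cite[\S5.2]{oj} makes a further change for the sake of speed: it replaces the valid convolution by a zero-padded one, on the grounds that the two should be close when the window is large.

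This paper asks what these finite problems actually return. We grant the algorithm the exact edge polynomial, so that every effect we find belongs to the prediction itself. There are three parts to the answer.

First, most solutions of the prediction equations are not images. If $\mu$ has degree $(K,L)$, the solution space has dimension at least $2KL$ however large the window is, while the image has at most $KL$ regions. We call the additional solutions \emph{ghosts}. For generic $\mu$, exactly $(K-1)(L-1)$ independent ghosts vanish on the support of $\widehat\mu$, so the hypothesis of \cite{oj} is false. A rectangle of $2K\times L$ samples restores uniqueness, and no smaller number of samples does.

Second, for smooth edge curves we prove that every solution is exponentially close, away from the boundary of the window, to the spectrum of an image. Ghosts therefore live near that boundary. This makes exact prediction exponentially sensitive to noise. It also shows that choosing the solution of least norm removes the ghosts, which reconciles non-uniqueness with the experiments in \cite{oj}.

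Third, zero-padding is not a small perturbation. It also suppresses the ghosts, but it multiplies the coefficients of the image by a tent that decreases linearly from the sampled region to the boundary of the window. To leading order the tent does not depend on the edge curve or the filters. With a fixed set of samples it costs $3$~dB, and since it is explicit it can be divided out.

Several of these ideas have relatives elsewhere. On the infinite lattice, the number of solutions of such recurrences is governed by an Euler characteristic or a lattice volume \cite{ls,bat,bbkp}, and $2KL$ is the value this theory predicts for generic $\mu$. Our count concerns finite windows and specifies which samples determine the solution. The coexistence of slowly and rapidly growing solutions is classical for one-variable recurrences \cite{gau}. The choice between valid and zero-padded convolution parallels the choice between the covariance and autocorrelation methods for estimating a prediction filter \cite{mak}, and a circulant variant is used in \cite{giraf}. We are not aware of earlier results on the finite solution space, the stability, or the asymptotic output of the image extrapolation step.

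\subsection{Notation}
Functions live on $\T^2=(\R/\Z)^2$, with $L^2$ norm $\|\cdot\|$ and Hermitian inner product $\langle\cdot,\cdot\rangle$. We write $\bm r=(x,y)$ and $z=e^{j2\pi x}$, $w=e^{j2\pi y}$, so that trigonometric polynomials are Laurent polynomials in $(z,w)$. For $R\subset\Z^2$, $B_R$ is the space of trigonometric polynomials with spectrum in $R$, and $P_R$ is the Fourier projection onto $R$. Arrays indexed by $R$ are identified with elements of $B_R$. A \emph{box of size $m_1\times m_2$} is a product of integer intervals with $m_1$ and $m_2$ points. We put $R\ctr\Lambda=\{\bm\ell:\bm\ell+\Lambda\subseteq R\}$, $2\Lambda=\Lambda+\Lambda$ and $t_+=\max(t,0)$. For frequencies, $|\bm k|$ always denotes the maximum norm. The square window is $\Delta_N=\{|\bm k|\le N\}$, and we abbreviate $B_{\Delta_N}$ and $P_{\Delta_N}$ to $B_N$ and $P_N$. The constants implied by $\lesssim$ may depend on the image, the filters and the other fixed parameters of a statement. They never depend on the window sizes $M,N$, the frequency $\bm k$ or the noise level $\delta$.

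\section{Overview}
\subsection{Prediction in 1-D}
Let $\mu$ be a trigonometric polynomial in one variable whose $K$ roots $x_1,\dots,x_K$ are all real and simple. The annihilation equations say that the sequence $k\,\widehat g[k]$ satisfies a recurrence of order $K$, so that $k\,\widehat g[k]=\sum_i b_ie^{-j2\pi kx_i}$. Setting $k=0$ gives $\sum_ib_i=0$, and $\widehat g[0]$ is free. Thus on any large window the solutions are exactly the spectra of the piecewise constant signals with jumps at the $x_i$. There are no ghosts.

The effect of zero-padding can be guessed from the same example. The normal equations of the least squares problem have symbol $|\mu|^2$, whose double roots allow sequences $(b_i+b_i'k)e^{-j2\pi kx_i}$. Forcing these to vanish near $|k|=N$ suggests a factor $1-|k|/N$. This is only motivation, and the proofs below do not use it.

\subsection{Image model}
Let $K,L\ge2$ be even and let $\Lambda=\{\bm k:|k_1|\le K/2,\ |k_2|\le L/2\}$. Let $\mu\in B_\Lambda$ be real-valued and of degree $(K,L)$, meaning that no smaller box contains its spectrum. (The degrees are taken even so that $\mu$ is both real and periodic.) Let $C=\{\mu=0\}\subset\T^2$ be the edge curve, assumed nonempty, and let $U_1,\dots,U_n$ be the connected components of its complement. The space of images is
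\[
\Img=\operatorname{span}\{1_{U_1},\dots,1_{U_n}\}.
\]
A function $f\in L^1(\T^2)$ satisfies $\mu\nabla f=0$ if and only if $f\in\Img$ \cite[Props.~1 and~5]{oj}.

We use two independent conditions on $\mu$, each of which holds on an open dense set.
\begin{itemize}
\item $\mu$ is \emph{regular} if $\nabla\mu\ne0$ on $C$.
\item $\mu$ is \emph{transversal} if, for each of the four sides of $\Lambda$, the one-variable polynomial formed by the coefficients of $\mu$ on that side has nonzero end coefficients and simple roots.
\end{itemize}
Transversality concerns the complex curve $X=\{\mu=0\}\subset(\C^*)^2$ at infinity, and it allows $C$ to have crossings and cusps.

A finite set $\Gamma\subset\Z^2$ is \emph{identifying} if $P_\Gamma$ is injective on $\Img$. Every large enough box centered at the origin is identifying. So is $\Lambda$, for the edge sets covered by \cite[Thm.~4]{oj}.

\subsection{Two forms of the prediction problem}
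The solution space of the annihilation equations on a box $R$ is
\begin{equation}\label{eq:sol}
\Sol(R)=\{g\in B_R:\ P_{R\ctr\Lambda}(\mu\nabla g)=\bm 0\}.
\end{equation}
It contains $P_R\Img$, and we call its other elements ghosts.

Fix an image $f\in\Img$, a sampling set $\Gamma\subseteq\Delta_N$, and data $b=P_\Gamma f+e$ with $e\in B_\Gamma$ and $\|e\|\le\delta$. Fix also a centered box $\Lambda'$ with $\Lambda\subseteq\Lambda'\subseteq\Delta_N$, the filter support. An exact first stage returns filters $\gamma_i\mu$, where the $\gamma_i$ form a basis of $B_{\Lambda'\ctr\Lambda}$. Put $\rho=\sum_i|\gamma_i|^2$. This trigonometric polynomial is strictly positive, because the $\gamma_i$ span the constants. The two programs of \cite[\S5.2]{oj} are
\begin{align}
&\min_{g\in B_N}\ \sum_i\|P_{\Delta_N\ctr\Lambda'}(\gamma_i\mu\nabla g)\|^2+\lambda\|P_\Gamma g-b\|^2,\label{eq:valid}\\
&\min_{g\in B_N}\ \int_{\T^2}\rho\,\mu^2|\nabla g|^2\,d\bm r+\lambda\|P_\Gamma g-b\|^2.\label{eq:lslp}
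\end{align}
Here $0<\lambda\le\infty$, and $\lambda=\infty$ stands for the constraint $P_\Gamma g=b$. Problem \eqref{eq:valid} is exact prediction. Its first term vanishes precisely on $\Sol(\Delta_N)$, since $(\Delta_N\ctr\Lambda')+(\Lambda'\ctr\Lambda)=\Delta_N\ctr\Lambda$. Problem \eqref{eq:lslp} is LSLP, and it is obtained from \eqref{eq:valid} by deleting the projection in the first term.

\section{Uniqueness of the extrapolation}
Two solutions on a window $\Delta$ have the same samples if their difference lies in
\[
\Sol_0(\Delta,\Gamma)=\{g\in\Sol(\Delta):P_\Gamma g=0\}.
\]
The hypothesis in \cite[\S4.3]{oj} is that this space is zero when $\Gamma\supseteq\Lambda$. The results of this section are proved in Appendix~\ref{app:alg}.

\subsection{Necessary condition}
\begin{proposition}\label{prop:lower}
For every $\mu$ of degree $(K,L)$, the number of regions satisfies $n\le KL$, and
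\[
\dim\Sol(\Delta)\ge2KL
\]
for every box $\Delta$ of size at least $2K\times2L$. In particular, $\Sol_0(\Delta,\Gamma)\neq0$ whenever $|\Gamma|<2KL$.
\end{proposition}

The bound on $n$ is of Harnack type, and it was observed empirically in \cite[App.~A.3]{oj}. Since $|\Lambda|=(K+1)(L+1)<2KL$ unless $K=L=2$, the hypothesis fails for \emph{every} edge curve of any other degree considered here. In the experiment of \cite[Fig.~4]{oj}, where $K=L=6$ and the images have $4$ or $8$ regions, the equations have at least $72$ independent solutions.

For $\mu=\cos(\pi Kx)\cos(\pi Ly)$ the ghosts are easy to see. Besides the $KL$ rectangles, the Dirac masses at the $KL$ crossing points satisfy $\mu\nabla g=0$. For a smooth curve one has to leave the real torus. By Stokes' theorem, the integrals of $z^{-k_1}w^{-k_2}\,dz\,dw/(zw)$ over any 2-chain in $(\C^*)^2$ with boundary in $X$ solve the equations. The regions $U_i$ are only the real examples of such chains.

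\subsection{Sufficient conditions}
For transversal $\mu$ the count is exact.

\begin{theorem}\label{thm:count}
Let $\mu$ be transversal, and let $\Delta$ be a box of size at least $2K\times2L$ containing the origin. Then $\dim\Sol(\Delta)=2KL$. If $\Gamma\subseteq\Delta$ is a box of size $m_1\times m_2$ containing the origin, with $m_1\ge K$ and $m_2\ge L$, then
\begin{equation}\label{eq:ghostcount}
\dim\Sol_0(\Delta,\Gamma)=(2K-m_1)_+\,(2L-m_2)_+ .
\end{equation}
\end{theorem}

Taking $\Gamma=\Lambda$ leaves $(K-1)(L-1)$ undetected ghosts. This number is the arithmetic genus of the closure of $X$ in $\mathbb P^1\times\mathbb P^1$. A box of size $2K\times L$ or $K\times2L$ leaves none, and it attains the lower bound of $2KL$ samples in Proposition~\ref{prop:lower}. In particular such a box is identifying, even when the edges cross. The shape matters: a box with the proportions $m_1:m_2=K:L$ needs $4KL$ samples.

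\section{Stability of the extrapolation}
From now on $\mu$ is regular. The growth of ghosts is measured by how far one can move into the complex domain before the edge curve changes its topology. For $\tau>0$ let
\[
T_\tau=\{(z,w)\in(\C^*)^2:\ \bigl|\log|z|\bigr|+\bigl|\log|w|\bigr|<\tau\}.
\]
Call $\tau$ \emph{admissible} if $d\mu\ne0$ on $X\cap T_\tau$ and the inclusion $C\subset X\cap T_\tau$ is a homotopy equivalence. All small $\tau$ are admissible (Lemma~\ref{lem:adm}).

Choose trigonometric polynomials $\varphi_1,\dots,\varphi_n$ with $\int_{U_i}\varphi_l=\delta_{il}$. This is possible because the $1_{U_i}$ are linearly independent. To any $g$ we associate the image
\[
Hg=\sum_{i=1}^n\langle g,\varphi_i\rangle\,1_{U_i}\in\Img .
\]
The remaining proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:decay}
Let $\mu$ be regular, let $\tau$ be admissible, and let $0<\tau'<\tau$. Then for all $N$, all $g\in\Sol(\Delta_N)$ and all $\bm k\in\Delta_N$,
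\begin{equation}\label{eq:decay}
\bigl|\widehat g[\bm k]-\widehat{Hg}[\bm k]\bigr|\lesssim e^{\tau|\bm k|-\tau'N}\,\|g\|.
\end{equation}
\end{theorem}

Regularity is needed here, as the Dirac masses in the example above show. By Proposition~\ref{prop:lower}, the solutions with $Hg=0$ form a space of dimension at least $KL$ once $N$ is large. By \eqref{eq:decay} they are exponentially small on the sampling set, so that a little noise can excite them.

\begin{corollary}\label{cor:unstable}
Let $\mu,\tau'$ be as in Theorem~\ref{thm:decay} and fix $\Gamma$. For all large $N$ and every $\delta>0$ there is a noise vector $e$ with $\|e\|\le\delta$ for which \eqref{eq:valid} has a minimizer $g$ with
\[
\|g-P_Nf\|\gtrsim\delta\,e^{\tau'N}.
\]
If $\mu$ is also transversal and $\Gamma$ contains a $2K\times L$ box through the origin, then $g$ is the only minimizer.
\end{corollary}

So collecting enough samples for uniqueness does not make exact prediction usable. The remedy is to penalize size. Let $g^\dagger$ be the solution of
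\begin{equation}\label{eq:minnorm}
\min\ \|g\|\quad\text{subject to}\quad g\in\Sol(\Delta_N),\quad\|P_\Gamma g-b\|\le\delta .
\end{equation}

\begin{corollary}\label{cor:minnorm}
Let $\mu$ be regular, let $\tau$ be admissible, and let $\Gamma$ be a fixed identifying set. For $0<\theta<1$ and $0<\beta<(1-\theta)\tau$,
\[
\|P_{\lfloor\theta N\rfloor}(g^\dagger-f)\|\lesssim\delta+e^{-\beta N}.
\]
\end{corollary}

Thus $n$ well-chosen samples suffice for stable extrapolation, even though $2KL$ are needed for uniqueness. Least squares iterations started at zero converge to the minimum norm solution, so the corollary offers an explanation of the successful recoveries from $n$ samples in \cite[Fig.~4]{oj}.

\section{The output of LSLP}
We turn to the algorithm that is used in practice. For integers $0\le M<N$ define $V_{M,N}f\in B_N$ by
\[
\widehat{V_{M,N}f}[\bm k]=\min\Bigl\{1,\ \frac{(N-|\bm k|)_+}{N-M}\Bigr\}\,\widehat f[\bm k].
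\]
This is the de la Vall\'ee Poussin mean of the square partial sums of $f$. The case $M=0$ is the square Fej\'er (or Marcinkiewicz) mean $\sigma_Nf$, whose multiplier is the tent $(1-|\bm k|/N)_+$.

The remainder in our asymptotics depends on how $C$ meets lines parallel to the diagonals of the window. Let $\kappa$ be the least integer $\ge2$ that bounds the order of contact of $C$ with every line of slope $\pm1$ not contained in $C$. Restricting $\mu$ to such a line shows that $\kappa\le K+L$. We have $\kappa=2$ if $C$ has nonzero curvature wherever its tangent is diagonal. Put
\[
\varepsilon_{M,N}=\frac1{N-M}\Bigl(1+\sum_{m=M+1}^Nm^{-2/\kappa}\Bigr)^{1/2}.
\]
Then $\varepsilon_{0,N}\asymp N^{-1}\sqrt{\log N}$ if $\kappa=2$, and $\varepsilon_{0,N}\asymp N^{-1/2-1/\kappa}$ otherwise. In all cases $\varepsilon_{M,N}=o(N^{-1/2})$ when $M/N$ stays away from $1$.

\begin{theorem}\label{thm:fejer}
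Let $\mu$ be regular, let $\rho$ be any strictly positive trigonometric polynomial, and let $f\in\Img$. In each of the following cases the LSLP problem \eqref{eq:lslp} has a unique solution $g$.
\begin{enumerate}
\item[(a)] If $\Gamma$ is a fixed identifying set and $\lambda\in(0,\infty]$ is fixed, then
\[
\|g-\sigma_Nf\|\lesssim\varepsilon_{0,N}+\delta .
\]
\item[(b)] If $\Gamma=\Delta_M$ is identifying, $\lambda=\infty$ and $\delta=0$, then uniformly in $M<N$,
\[
\|g-V_{M,N}f\|\lesssim\varepsilon_{M,N}.
\]
\end{enumerate}
\end{theorem}

These remainders are of lower order than the effect of the taper, so the theorem determines the reconstruction error exactly. Let $\bm n$ be the unit normal to $C$, let $J$ be the jump of $f$ across $C$ in that direction, and put
\[
A=\frac1{2\pi^2}\int_C|J|^2\max(|n_1|,|n_2|)\,ds .
\]

\begin{corollary}\label{cor:3db}
The truncated Fourier series satisfies $N\|f-P_Nf\|^2\to A$. In case (a) of Theorem~\ref{thm:fejer} with $\delta=0$,
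\[
N\|g-f\|^2\to2A\qquad\text{and}\qquad N\|g-P_Nf\|^2\to A .
\]
In case (b), if $M/N\to\alpha\in(0,1)$, then
\[
N\|g-f\|^2\to\frac{2(1-\alpha+\alpha\log\alpha)}{(1-\alpha)^2}\,A .
\]
\end{corollary}

With fixed samples, the error that LSLP makes on the coefficients it predicts is therefore asymptotically as large as the energy of all the coefficients outside the window. For twofold extrapolation ($\alpha=\frac12$) the squared error is about $1.23A/N$, compared with $2A/N$ for zero-filling and $A/N$ for perfect prediction.

The bias can be corrected afterwards. In case (a), divide $\widehat g[\bm k]$ by $1-|\bm k|/N$ for $|\bm k|\le\theta N$, where $\theta<1$ is fixed. By Theorem~\ref{thm:fejer}, the $\ell^2$ error on these coefficients becomes $O(\varepsilon_{0,N}+\delta)$. Without the correction it is of order $N^{-1/2}$ for any nonconstant image, even with exact data.

\section{Discussion}
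The two forms of linear prediction differ in kind. Valid convolution is unbiased, but it admits the complex cycles of the edge curve along with the real ones, and these make it non-unique or unstable. Zero-padding is stable, but it returns a classical summation of the Fourier series in place of the series itself. The minimum norm problem \eqref{eq:minnorm} is both stable and, away from the boundary of the window, exponentially accurate.

Our analysis has limits. It assumes exact filters of fixed size, and Theorems~\ref{thm:decay} and~\ref{thm:fejer} assume a smooth edge curve and a square window. We have not estimated the implied constants or run experiments, so we make no claim about the window size at which the asymptotics set in. We also do not treat the circulant approximation of \cite{giraf}, which imposes different boundary conditions. It would be interesting to find the taper when the filter support grows in proportion to the window, and to understand how LSLP behaves near crossings, where bounded ghosts exist.

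\appendix
\section{Algebraic Properties of the Annihilation Equations}\label{app:alg}
Define
\[
\mathcal D\bm v=\dv(\mu\bm v),\qquad
\mathcal Za=(\mu\,\partial_ya+2a\,\partial_y\mu,\ -\mu\,\partial_xa-2a\,\partial_x\mu).
\]
For any box $R$ these give maps
\[
B_{R\ctr2\Lambda}\xrightarrow{\ \mathcal Z\ }B_{R\ctr\Lambda}^2\xrightarrow{\ \mathcal D\ }B_R .
\]
Since $\mu\mathcal Za=(\partial_y(\mu^2a),-\partial_x(\mu^2a))$, we have $\mathcal D\mathcal Z=0$. The map $\mathcal Z$ is injective: $\mu$ is not a monomial, so $\mu^2a$ is constant only if $a=0$. Since $\langle g,\mathcal D\bm v\rangle=-\langle\mu\nabla g,\bm v\rangle$,
\begin{equation}\label{eq:perp}
\Sol(R)\text{ is the orthogonal complement of }\mathcal D(B^2_{R\ctr\Lambda})\text{ in }B_R .
\end{equation}
Hence
\begin{equation}\label{eq:euler}
\dim\Sol(R)\ge|R|-2|R\ctr\Lambda|+|R\ctr2\Lambda|,
\end{equation}
with equality exactly when the kernel of $\mathcal D$ on $B^2_{R\ctr\Lambda}$ is $\mathcal Z(B_{R\ctr2\Lambda})$. If $R$ has size $m_1\times m_2$, then $|R\ctr i\Lambda|=(m_1-iK)_+(m_2-iL)_+$ for $i=1,2$. The right side of \eqref{eq:euler} is therefore
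\begin{equation}\label{eq:values}
\begin{cases}
2KL&\text{if }m_1\ge2K,\ m_2\ge2L,\\
2KL-(2K-m_1)(2L-m_2)&\text{if }K\le m_1\le2K,\ L\le m_2\le2L.
\end{cases}
\end{equation}

\subsection{Proof of Proposition \ref{prop:lower}}
The bound on $\dim\Sol(\Delta)$ is \eqref{eq:euler} and \eqref{eq:values}, and the last assertion follows by counting dimensions.

To bound $n$, add to $\mu$ a small generic real combination of $\cos2\pi x$, $\sin2\pi x$, $\cos2\pi y$ and $\sin2\pi y$. These functions embed the torus in $\R^4$, so the result is a Morse function $\tilde\mu\in B_\Lambda$. Since $\mu$ vanishes on $\partial U_i$ but not in $U_i$, a small enough perturbation has a local extremum in every $U_i$. The critical points of $\tilde\mu$ are nondegenerate, so they are isolated solutions of $\nabla\tilde\mu=0$ in $(\C^*)^2$. By Bernstein's theorem \cite{bern}, two Laurent polynomials with spectra in $\Lambda$ have at most $2KL$ isolated common zeros there. The torus has Euler characteristic zero, so exactly half of the critical points are extrema. Hence $n\le KL$.\qed

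\subsection{Proof of Theorem \ref{thm:count}}
Call a box \emph{balanced} if it contains the origin and its size is either at most $2K\times2L$ in both directions, or at least $2K\times2L$ in both directions.

\begin{lemma}\label{lem:peel}
Let $\mu$ be transversal, let $R$ be balanced, and let $R'$ be a box obtained from $R$ by adding one row or column. If $\bm v\in B^2_{R'\ctr\Lambda}$ and $\mathcal D\bm v\in B_R$, then $\bm v\in B^2_{R\ctr\Lambda}+\mathcal Z(B_{R'\ctr2\Lambda})$.
\end{lemma}
\begin{proof}
By symmetry, suppose the column $k_1=m$ is added on the right. Then $m>0$, because $R$ contains the origin. Write the rightmost column of $\mu$ as $z^{K/2}q(w)$, and the rightmost permitted column of $\bm v$ as $z^{m-K/2}(p_1(w),p_2(w))$. The vanishing of column $m$ of $\mathcal D\bm v$ reads
\begin{equation}\label{eq:top}
m\,qp_1+w\,(qp_2)'=0 .
\end{equation}
If $p_2=0$, then $p_1=0$, and so $\bm v\in B^2_{R\ctr\Lambda}$.

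Suppose $p_2\neq0$. At each root of $q$ in $\C^*$, equation \eqref{eq:top} gives $q'p_2=0$. The roots are simple, so $p_2=qa$ for a nonzero Laurent polynomial $a(w)$. The exponents of $qp_2=q^2a$ lie among the rows of $R$, and the extreme exponents of $q$ are $\pm L/2$. Hence $R$ has more than $2L$ rows. Being balanced, it has at least $2K$ columns. It follows that $\tilde a=z^{m-K}a$ belongs to $B_{R'\ctr2\Lambda}$.

The rightmost column of the second component of $\mathcal Z\tilde a$ is $-j2\pi m\,z^{m-K/2}p_2$. So $\bm v+\mathcal Z\tilde a/(j2\pi m)$ has the same image under $\mathcal D$ as $\bm v$, and it falls under the case $p_2=0$.
\end{proof}

Any two nested balanced boxes are joined by a chain of balanced boxes, each obtained from the previous one by adding a row or a column. (If necessary, pass through a box of size $2K\times2L$.) We apply Lemma~\ref{lem:peel} along such chains in two ways.

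First, start from $R=\{\bm 0\}$, for which $R\ctr\Lambda$ is empty. By induction, the kernel of $\mathcal D$ on $B^2_{R\ctr\Lambda}$ is $\mathcal Z(B_{R\ctr2\Lambda})$ for every balanced $R$. So equality holds in \eqref{eq:euler}, and in particular $\dim\Sol(\Delta)=2KL$.

Second, let $\Gamma\subseteq\Delta$ be balanced. The lemma gives
\[
B_\Gamma\cap\mathcal D(B^2_{\Delta\ctr\Lambda})=\mathcal D(B^2_{\Gamma\ctr\Lambda}).
\]
By \eqref{eq:perp}, the two sides are the orthogonal complements in $B_\Gamma$ of $P_\Gamma\Sol(\Delta)$ and of $\Sol(\Gamma)$. Hence $P_\Gamma$ maps $\Sol(\Delta)$ onto $\Sol(\Gamma)$, and $\dim\Sol_0(\Delta,\Gamma)=2KL-\dim\Sol(\Gamma)$. By \eqref{eq:values}, this proves \eqref{eq:ghostcount} when $m_1\le2K$ and $m_2\le2L$. In the remaining cases $\Gamma$ contains a box of size $2K\times L$ or $K\times2L$ through the origin, for which $\Sol_0$ is already zero.\qed

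\section{Proofs of Theorems}\label{app:proofs}
\subsection{Proof of Theorem \ref{thm:decay}}
\begin{lemma}\label{lem:adm}
If $\mu$ is regular, then all sufficiently small $\tau>0$ are admissible.
\end{lemma}
\begin{proof}
Near $C$ we have $d\mu\ne0$, so $X$ is a smooth complex curve there. Each component of $C$ has a periodic real-analytic parametrization $\bm r(s)=(x(s),y(s))$ with $\bm r'\ne0$. For small $t_0$, the extensions $\bm r(s+jt)$, $|t|<t_0$, identify disjoint annuli with a neighborhood of $C$ in $X$. By compactness this neighborhood contains $X\cap T_\tau$ when $\tau$ is small.

On an annulus, $T_\tau$ is given by $2\pi(|\operatorname{Im}x|+|\operatorname{Im}y|)<\tau$. We have $\operatorname{Im}\bm r(s+jt)=t\bm r'(s)+O(t^3)$, with $t$-derivative $\bm r'(s)+O(t^2)$. Since $\bm r'$ is bounded away from zero, $|\operatorname{Im}x|+|\operatorname{Im}y|$ increases with $|t|$ if $t_0$ is small enough. Shrinking $t$ to zero is then a deformation retraction of $X\cap T_\tau$ onto $C$.
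\end{proof}

Let $\mathcal O(T_\tau)$ be the Fr\'echet space of holomorphic functions on $T_\tau$. Its topology is given by the norms $\|p\|_s=\sum_{\bm k}|\widehat p[\bm k]|e^{s|\bm k|}$, $0<s<\tau$. Let $\mathcal O_0$ be the closed subspace on which $\int_{U_i}p=0$ for all $i$. The next lemma is a relative form of the holomorphic de Rham theorem.

\begin{lemma}\label{lem:derham}
If $\tau$ is admissible, then $\mathcal D$ maps $\mathcal O(T_\tau)^2$ onto $\mathcal O_0$.
\end{lemma}
\begin{proof}
Consider the following complex of sheaves of holomorphic forms on $T_\tau$:
\[
\mu^2\mathcal O\xrightarrow{\ d\ }\mu\,\Omega^1\xrightarrow{\ d\ }\Omega^2\longrightarrow0 .
\]
Away from $X$ it is the de Rham complex, which resolves the constant sheaf $\C$. At a point of $X$, use coordinates $(t,s)$ with $t=\mu$. There the complex is exact, for three reasons. A constant germ in $t^2\mathcal O$ is zero. A closed form $t(p_1\,dt+p_2\,ds)$ is the differential of $\int_0^t tp_1\,dt\in t^2\mathcal O$. And $p\,dt\wedge ds$ is the differential of $(\int_0^tp\,dt)\,ds\in t\,\Omega^1$. The complex therefore resolves the extension by zero of the constant sheaf on $T_\tau\setminus X$.

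Its terms are free $\mathcal O$-modules of finite rank. The domain $T_\tau$ is a logarithmically convex Reinhardt domain in $(\C^*)^2$, hence Stein. By Cartan's Theorem~B \cite{hor}, the terms have no higher cohomology, so global sections compute the cohomology of the resolved sheaf:
\[
\Omega^2(T_\tau)\big/d\bigl(\mu\,\Omega^1(T_\tau)\bigr)\cong H^2(T_\tau,X\cap T_\tau;\C)\cong H^2(\T^2,C;\C)\cong\C^n .
\]
The second isomorphism uses admissibility, and the third holds because $\T^2\setminus C$ has $n$ components, all orientable.

The forms $dx=dz/(j2\pi z)$ and $dy=dw/(j2\pi w)$ are a global frame, and $d(\mu(v_1\,dy-v_2\,dx))=\mathcal D\bm v\,dx\wedge dy$. So the range of $\mathcal D$ has codimension $n$. It is contained in $\mathcal O_0$ by the divergence theorem, and $\mathcal O_0$ also has codimension $n$.
\end{proof}

We now prove the theorem. Fix $s\in(\tau',\tau)$. By Lemma~\ref{lem:derham} and the open mapping theorem, there is $s'<\tau$ such that every $p\in\mathcal O_0$ can be written as $\mathcal D\bm v$ with $\|\bm v\|_s\lesssim\|p\|_{s'}$. Apply this to
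\[
p=e_{\bm k}-\sum_i\Bigl(\int_{U_i}e_{\bm k}\Bigr)\varphi_i,\qquad e_{\bm k}(\bm r)=e^{j2\pi\bm k\cdot\bm r}.
\]
Then $\|\bm v\|_s\lesssim e^{\tau|\bm k|}$ and $\langle g,p\rangle=\widehat g[\bm k]-\widehat{Hg}[\bm k]$.

Let $\bm v'=\bm v-P_{\Delta_N\ctr\Lambda}\bm v$. Its spectrum lies in $|\bm\ell|>N-\max(K,L)$, so $\|\bm v'\|\lesssim e^{-sN}\|\bm v\|_s$. By \eqref{eq:perp},
\[
|\langle g,p\rangle|=|\langle g,\mathcal D\bm v'\rangle|=|\langle\mu\nabla g,\bm v'\rangle|
\lesssim N\|g\|\,e^{-sN}e^{\tau|\bm k|}\lesssim e^{\tau|\bm k|-\tau'N}\|g\|.\qed
\]

\subsection{Proof of Corollaries \ref{cor:unstable} and \ref{cor:minnorm}}
For large $N$ we have $\dim\Sol(\Delta_N)\ge2KL>n$, so there is a nonzero $u\in\Sol(\Delta_N)$ with $Hu=0$. By \eqref{eq:decay}, $\|P_\Gamma u\|\le c\,e^{-\tau'N}\|u\|$ with $c$ independent of $N$. Scale $u$ so that $\|u\|=\delta e^{\tau'N}/c$, and take $e=P_\Gamma u$. Then $g=P_Nf+u$ has cost zero in \eqref{eq:valid}. Any other minimizer differs from $g$ by an element of $\Sol_0(\Delta_N,\Gamma)$, and under the additional hypotheses this space is zero by Theorem~\ref{thm:count}. This proves Corollary~\ref{cor:unstable}.

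For Corollary~\ref{cor:minnorm}, choose $\tau'<\tau$ with $\tau'-\theta\tau>\beta$. Since $P_Nf$ is feasible in \eqref{eq:minnorm}, we have $\|g^\dagger\|\le\|f\|$. Put $h=Hg^\dagger$. By \eqref{eq:decay}, $\|P_\Gamma(h-f)\|\lesssim\delta+e^{-\tau'N}$. The space $\Img$ is finite-dimensional and $\Gamma$ is identifying, so the same bound holds for $\|h-f\|$. Summing \eqref{eq:decay} over the inner window gives
\[
\|P_{\lfloor\theta N\rfloor}(g^\dagger-h)\|\lesssim Ne^{(\theta\tau-\tau')N}\lesssim e^{-\beta N},
\]
and the claim follows from the triangle inequality.\qed

\subsection{Proof of Theorem \ref{thm:fejer}}
Write $\mathcal E(g,u)=\langle\mu\nabla g,\rho\mu\nabla u\rangle$. When $u$ is a trigonometric polynomial this makes sense for any distribution $g$. We show that $\mathcal E$ is coercive once the samples are fixed, and that $V_{M,N}f$ nearly satisfies the normal equations.

\begin{lemma}\label{lem:hardy}
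If $\mu$ is regular and $\Gamma$ is identifying, then $\|u\|\lesssim\|\mu\nabla u\|+\|P_\Gamma u\|$ for all smooth $u$.
\end{lemma}
\begin{proof}
We begin with a Hardy inequality. Expanding $\int\dv(\mu|u|^2\nabla\mu)=0$ gives
\[
\int|u|^2|\nabla\mu|^2\lesssim\|u\|\bigl(\|\mu u\|+\|\mu\nabla u\|\bigr).
\]
Since $\mu^2+|\nabla\mu|^2$ is bounded below, it follows that
\begin{equation}\label{eq:hardy}
\|u\|\lesssim\|\mu u\|+\|\mu\nabla u\| .
\end{equation}
Suppose now that $\|u_i\|=1$ and $\|\mu\nabla u_i\|+\|P_\Gamma u_i\|\to0$. A subsequence converges weakly in $L^2$ to some $u$ with $\mu\nabla u=0$ and $P_\Gamma u=0$. Then $u\in\Img$, and so $u=0$. The functions $\mu u_i$ are bounded in $H^1$, so along the subsequence $\|\mu u_i\|\to0$ by Rellich's theorem. This contradicts \eqref{eq:hardy}.
\end{proof}

\begin{lemma}\label{lem:coef}
Let $\mu$ be regular and $f\in\Img$.
\begin{enumerate}
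\item[(i)] For $m\ge1$, $\ \sum_{|\bm k|=m}|\widehat f[\bm k]|^2\lesssim m^{-2}$.
\item[(ii)] For each fixed integer $q\ne0$, $\ |\widehat f[\bm k]|\lesssim|\bm k|^{-1-1/\kappa}$ on the lines $k_1\pm k_2=q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For all but finitely many $y$, the function $f(\cdot,y)$ has at most $K$ jumps, so its Fourier coefficients at $\pm m$ are $O(1/m)$ uniformly in $y$. Parseval's identity in $y$ gives $\sum_{k_2}|\widehat f[\pm m,k_2]|^2\lesssim m^{-2}$. The other two sides of the square are treated in the same way.

(ii) By symmetry take $k_1+k_2=q$. The divergence theorem gives
\[
j2\pi(k_1-k_2)\widehat f[\bm k]=\int_CJ\,(n_1-n_2)\,e^{-j2\pi qy}\,e^{-j2\pi k_1(x-y)}\,ds,
\]
where $J$ is constant on each component of $C$. A component on which $x-y$ is constant is a closed diagonal line. It contributes a multiple of $\int_0^1e^{-j2\pi qy}dy=0$. On any other component, the phase $x-y$ has at each point a nonzero derivative of order between $1$ and $\kappa$. After a smooth partition of unity, van der Corput's lemma \cite[Ch.~VIII, \S1]{stein} bounds the contribution by $O(|k_1|^{-1/\kappa})$.
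\end{proof}

The main step is the following estimate.

\begin{lemma}\label{lem:resid}
Let $0\le M<N$ and $u\in B_N$, and suppose that either $M=0$ or $P_Mu=0$. Then
\[
|\mathcal E(V_{M,N}f,u)|\lesssim\varepsilon_{M,N}\bigl(\|\mu\nabla u\|+\|u\|\bigr).
\]
\end{lemma}
\begin{proof}
Fix an integer $c\ge1$ such that $\Delta_c$ contains the sum of $\Lambda$ and the spectrum of $\rho$. Then $\bm\phi=\rho\mu\nabla u$ and $\rho\nabla\mu\cdot\nabla u$ have their spectra in
\[
\Omega=\{\bm\ell:\ M-c<|\bm\ell|\le N+c\}.
\]
Let $F$, $F_{\rm out}$ and $F_{\rm in}$ be the distributions obtained from $f$ by the Fourier multipliers $|\bm k|$, $(|\bm k|-N)_+$ and $(M-|\bm k|)_+$. Comparing multipliers,
\[
(N-M)\,V_{M,N}f=Nf-F+F_{\rm out}-F_{\rm in}.
\]
We have $\mathcal E(f,u)=0$ because $\mu\nabla f=0$. It remains to bound the other three terms.

\emph{The boundary terms.} The coefficients of $\mu\nabla F_{\rm out}$ on $\Omega$ involve only frequencies with $N<|\bm k|\le N+2c$, where the multiplier is at most $2c$. By Lemma~\ref{lem:coef}(i),
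\[
\|P_\Omega(\mu\nabla F_{\rm out})\|^2\lesssim\sum_{N<|\bm k|\le N+2c}|\bm k|^2|\widehat f[\bm k]|^2\lesssim1 .
\]
The same argument applies to $F_{\rm in}$, with the frequencies $M-2c<|\bm k|<M$. So these two terms contribute $O(\|\bm\phi\|)=O(\|\mu\nabla u\|)$.

\emph{The main term.} Put $S=\mu F$ and $S_\Omega=P_\Omega S$. Since $\mu^2\nabla F=\mu\nabla S-S\nabla\mu$,
\[
\mathcal E(F,u)=\langle\nabla S,\bm\phi\rangle-\langle S,\rho\nabla\mu\cdot\nabla u\rangle
=\langle\nabla S_\Omega,\bm\phi\rangle+\langle\dv(\rho S_\Omega\nabla\mu),u\rangle .
\]
Therefore
\begin{equation}\label{eq:main}
|\mathcal E(F,u)|\lesssim\|S_\Omega\|_{H^1}\bigl(\|\mu\nabla u\|+\|u\|\bigr).
\end{equation}

We claim that $S$ has very few nonzero coefficients. Since $|\bm k|=\frac12|k_1+k_2|+\frac12|k_1-k_2|$, we have $S=\frac12(S_++S_-)$, where
\[
\widehat{S_\pm}[\bm\ell]=\sum_{\bm k\in\bm\ell+\Lambda}\widehat\mu[\bm\ell-\bm k]\,|k_1\pm k_2|\,\widehat f[\bm k].
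\]
If $|\ell_1\pm\ell_2|>2c$, then $k_1\pm k_2$ has the same sign in every term. The sum is then a multiple of a Fourier coefficient of $\mu(\partial_x\pm\partial_y)f$, and so it is zero. If $|\ell_1\pm\ell_2|\le2c$, then every nonzero term has $0<|k_1\pm k_2|\le4c$, and Lemma~\ref{lem:coef}(ii) gives
\[
|\widehat{S_\pm}[\bm\ell]|\lesssim(1+|\bm\ell|)^{-1-1/\kappa}.
\]
Each square $\{|\bm\ell|=m\}$ contains $O(1)$ frequencies of this second kind. Hence
\[
\|S_\Omega\|_{H^1}^2\lesssim1+\sum_{m=M+1}^Nm^{-2/\kappa}.
\]
Insert this in \eqref{eq:main}, add the boundary terms, and divide by $N-M$.
\end{proof}

We now prove the theorem. By Lemma~\ref{lem:hardy} the objective in \eqref{eq:lslp} is strictly convex and coercive on the feasible set, so the minimizer $g$ exists and is unique.

For (a), put $p=b-P_\Gamma\sigma_Nf$, so that $\|p\|\lesssim\delta+1/N$. The function $g_0=\sigma_Nf+p$ satisfies $P_\Gamma g_0=b$. Let $u=g-g_0$. The first order condition at $g$ in the direction $u$ reads
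\[
\mathcal E(u,u)+\lambda\|P_\Gamma u\|^2=-\mathcal E(\sigma_Nf,u)-\mathcal E(p,u),
\]
where for $\lambda=\infty$ we have $P_\Gamma u=0$ and the term with $\lambda$ is omitted. By Lemma~\ref{lem:hardy}, the left side is $\gtrsim(\|\mu\nabla u\|+\|u\|)^2$. Since $p$ lies in the fixed space $B_\Gamma$, we have $|\mathcal E(p,u)|\lesssim\|p\|\,\|\mu\nabla u\|$. Lemma~\ref{lem:resid} with $M=0$ now gives $\|u\|\lesssim\varepsilon_{0,N}+\|p\|$. As $g-\sigma_Nf=u+p$ and $1/N\le\varepsilon_{0,N}$, this proves (a).

For (b), let $u=g-V_{M,N}f$. Then $P_Mu=0$ and $\mathcal E(u,u)=-\mathcal E(V_{M,N}f,u)$. Apply Lemma~\ref{lem:hardy} with the smallest identifying square, which does not depend on $M$. Together with Lemma~\ref{lem:resid} this gives $\|u\|\lesssim\varepsilon_{M,N}$.\qed

\subsection{Proof of Corollary \ref{cor:3db}}
We first show that the tail $E(t)=\sum_{|\bm k|>t}|\widehat f[\bm k]|^2$ satisfies $tE(t)\to A$. This is a Wiener-type jump formula, and related identities for general functions of bounded variation are proved in \cite{bg}. We include a short argument for square windows.

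Let $\nu_N$ be the symmetrization, under $\bm\xi\mapsto-\bm\xi$, of the measure that puts mass $N|\widehat f[\bm k]|^2$ at $\bm k/N$ for each $\bm k\ne\bm0$. For $\bm v\in\R^2$, Parseval's identity and integration in a tubular neighborhood of $C$ give
\[
\int(1-\cos2\pi\bm\xi\cdot\bm v)\,d\nu_N(\bm\xi)=\frac N2\,\|f(\cdot+\bm v/N)-f\|^2\ \longrightarrow\ \frac12\int_C|J|^2\,|\bm v\cdot\bm n|\,ds .
\]
The limit equals $\int(1-\cos2\pi\bm\xi\cdot\bm v)\,d\nu$, where $\nu$ is the image of the measure $|J|^2\,ds\,dt/(4\pi^2t^2)$ on $C\times(\R\setminus\{0\})$ under the map $(\bm r,t)\mapsto t\,\bm n(\bm r)$. By L\'evy's continuity theorem, the symmetric infinitely divisible laws with L\'evy measures $\nu_N$ converge weakly to the one with L\'evy measure $\nu$. Weak convergence of infinitely divisible laws implies convergence of their L\'evy measures against bounded continuous functions that vanish near the origin \cite[Thm.~8.7]{sato}. Since $\nu$ gives no mass to the square $\{|\bm\xi|=1\}$,
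\[
NE(N)=\nu_N\{|\bm\xi|>1\}\longrightarrow\nu\{|\bm\xi|>1\}=A .
\]
This is the first assertion, and it gives $tE(t)\to A$ for real $t$ because $E(t)=E(\lfloor t\rfloor)$.

Next, summation by parts gives
\[
\|f-V_{M,N}f\|^2=\int_M^N\frac{2(t-M)}{(N-M)^2}\,E(t)\,dt .
\]
The function $tE(t)$ is bounded. So if $M/N\to\alpha\in[0,1)$, dominated convergence yields
\[
N\|f-V_{M,N}f\|^2\longrightarrow\frac{2A}{(1-\alpha)^2}\int_\alpha^1\frac{t-\alpha}{t}\,dt
=\frac{2(1-\alpha+\alpha\log\alpha)}{(1-\alpha)^2}\,A,
\]
which is $2A$ when $\alpha=0$. By Theorem~\ref{thm:fejer}, replacing $V_{M,N}f$ by $g$ changes the norm by $o(N^{-1/2})$, so the limits are the same for $g$. Finally, $\|g-P_Nf\|^2=\|g-f\|^2-E(N)$ because $g\in B_N$.\qed

\end{document}
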